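# Graph Partitioning without a Hierarchy: Mapping Tasks to Machines with Shared and Priced Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical graph partitioning assigns communicating tasks to cores so that no core is overloaded and the total communication cost is small. It assumes that the machine is a tree and that its interconnect never saturates. We remove both assumptions. Our machine is an arbitrary undirected system of channels. A channel may be a link, or a bus or switch shared by many processors, and it has both a bandwidth and a price.

For an arbitrary task graph with polynomially bounded integer edge weights, we give a randomized polynomial-time algorithm that meets the processor capacities, the bandwidths and the cost budget simultaneously within a polylogarithmic factor, whenever they can be met exactly. The traffic between two tasks may be split over several routes. Splitting is necessary in general: with one route per edge, we show that a polynomial factor is NP-hard to achieve.

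Shared channels and prices each prevent the usual reduction of the machine to a congestion-preserving tree. In its place we construct a small family of virtual meeting points, which serves all placements at once.

**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph algorithms

**Keywords:** Approximation algorithms; graph partitioning; process mapping; node capacities

## 1. INTRODUCTION

A stream processing system pins its operators to cores, and its performance depends on where they are pinned. Hajiaghayi, Johnson, Khani and Saha [9] modeled this choice as *hierarchical graph partitioning* (HGP). The cores are the leaves of a regular tree, traffic is charged by tree distance, and the total charge is minimized subject to the core capacities.

Two features of real machines lie outside this model. First, the interconnect is often a torus, a multi-rooted fabric or an irregular network. Second, it has limited bandwidth, much of it shared. A memory backplane or a switch saturates according to the total traffic of everything attached to it, so a cheap placement can still be unusable. We study the problem with both features, and call it *capacitated mapping*.

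A *machine* has a set $U$ of $k$ *sites* and a family $\mathcal C$ of $m$ *channels*. A channel $r$ is a set of sites with a bandwidth $b_r>0$ and a price $\ell_r\ge0$. A link is a channel with two sites, and a bus or a switch is a channel containing all of its attachment points. A *hop* moves between two sites of one channel, in either direction. A *route* is a possibly empty sequence of consecutive hops. Its *usage* is the vector that counts its hops through each channel.

We are also given a task graph $G=(V,E)$ on $n$ tasks, with positive integer edge weights $w(e)$ of total at most $W$, where $W\ge1$. Task $v$ needs a fraction $d(v,a)\in[0,\infty]$ of site $a$ if it is placed there. Finally, there is a cost budget $C$.

A *solution* consists of a placement $p:V\to U$ and, for each edge $vv'$, a probability distribution on routes from $p(v)$ to $p(v')$. Its *load vector* $\mathrm{load}\in\mathbb R^{\mathcal C}$ is the sum, over the edges $e$, of $w(e)$ times the expected usage of the route of $e$. The solution is *single-route* if every distribution is supported on one route.

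**Definition 1** *A solution is $\alpha$-feasible if*

$$\sum_{v:\,p(v)=a}d(v,a)\le\alpha\ \text{ for all }a\in U,\qquad \mathrm{load}\le\alpha b,\qquad \langle\ell,\mathrm{load}\rangle\le\alpha C .$$

HGP is the case in which the channels are the edges of a regular tree, the bandwidths are unlimited, and only the leaves accept tasks.

### 1.1 Related Works

For hierarchies of constant height $h$, Hajiaghayi et al. [9] obtain cost ratio $O(\log n)$ with capacity violation $(1+\epsilon)(h+1)$. Räcke and Stotz [14] obtain violation $(1+\epsilon)h$ for every height. Andrews et al. [1] study capacitated metric labeling. They give an $O(\log n)$-approximation for a fixed number of labels. Under a complexity assumption, they also show that any finite cost ratio for $k$ labels requires violation $(\log k)^{1/2-\epsilon}$. These problems have no bandwidth constraints. Min-max graph partitioning [4] has them, on a uniform star.

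The closest work is by Bansal, Lee, Nagarajan and Zafer [5], who study mapping onto a network of capacitated links. For task graphs that are trees of depth $t$, they obtain a ratio of $t^2$ times a logarithmic factor, with an exponent $O(t)$ in the running time. For complete task graphs they obtain a polylogarithmic ratio. The problem is also known as virtual network embedding. Rost and Schmid prove hardness for several variants [16] and give approximations whose running time is exponential in a width parameter of the task graph [17].

The standard tool for bandwidth constraints is Räcke's decomposition tree [13, 11]. Such a tree yields a routing that does not depend on the demands, and our machines have no good routing of this kind. With node capacities, which are shared channels, every such routing can lose a polynomial factor [10]. With prices, consider a free link of bandwidth 1 parallel to a priced link of large bandwidth. Any fixed split of traffic between them fails for small demands or for large ones.

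### 1.2 Results and Techniques

Let $S=n+k+m+W$. Our main result is the following.

**Theorem 1** *There is a randomized algorithm for capacitated mapping that runs in time polynomial in the input length and $W$. If a 1-feasible solution exists, then with probability at least $1/2$ the algorithm returns a $(\log S)^{O(1)}$-feasible solution.*

We know of no earlier polylogarithmic guarantee for arbitrary task graphs and machines, even in quasi-polynomial time, that handles shared channels or that handles cost and bandwidth together. The exponent of the logarithm is large (a rough count gives 45), and we have not tried to optimize it. For HGP itself, the bounds of [9, 14] remain much better.

Our second result concerns the need to split traffic.

**Theorem 2** *(a) If no edge weight exceeds the smallest bandwidth, the solution in Theorem 1 can be made single-route.*

*(b) In general, it is NP-hard to distinguish instances that have a 1-feasible single-route solution from instances that have no $\Omega(S^{1/8})$-feasible single-route solution. This holds even if all channels are links, all prices are zero, and $d(v,a)$ is the size of $v$ divided by the speed of $a$.*

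The proof of Theorem 1 has three parts.

**Hubs.** A hub is a probability distribution on sites at which traffic can meet, together with a set of sites called its zone. From the machine and the instance size alone, we compute hubs such that each site lies in polylogarithmically many zones. The construction spreads flow out of the channels, takes the dual prices of the resulting bottlenecks, and repeats from those bottlenecks. Repeating a decomposition on its own cut is the idea of the expander hierarchy of Pătraşcu and Thorup [12]. Combining congestion prices with lengths follows work on hop-constrained routing and expanders [6, 8].

**Few states.** We replace $G$ by a tree of depth $D=O(\log S/\log\log S)$ and give each tree node a hub. Remembering the hubs of all ancestors, as the linear program of [5] would, takes $S^{O(D)}$ states. We show that in a near-optimal solution the tasks below a node lie in the zone of its hub, except for those beyond a light cut. We forget the hub when we cross that cut. The remembered zones then share a site, so there are only polynomially many states. These states are a counterpart of the active sets in the dynamic program of [9].

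**Rounding.** Forgetting loses correlations. A hub may exclude a set of tasks, each of which is rarely excluded, and the linear program may send all of them to one processor. The expected load is then small, but direct sampling overloads that processor. For related directed problems, the gap between quasi-polynomial and polynomial time is real under the Almost-Exponential Time Hypothesis [3]. Here we sample many alternatives at every state and share the tasks among them, so that a task excluded by one is taken by another. A small reserve of probability keeps the losses from multiplying over the levels.

## 2. PRELIMINARY

Put $L=\lceil\log_2S\rceil+2$. We write *polylog* for $L^{O(1)}$, with absolute constants. By scaling prices we assume $C=1$; if $C=0$, we first delete the channels of positive price. A route can be shortened so that it uses each channel at most once, so we may also assume $b_r\le W$. A vector $F\ge0$ is *$\alpha$-affordable* if $F\le\alpha b$ and $\langle\ell,F\rangle\le\alpha$.

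**Definition 2** *A vector $F$ connects distributions $\mu$ and $\nu$ on $U$ if there is a random route whose start has law $\mu$, whose end has law $\nu$, and whose expected usage is at most $F$.*

We identify a site with its point mass. Connections can be reversed, concatenated and mixed. By flow decomposition, $F$ connects $\mu$ and $\nu$ exactly when some nonnegative flow on hops has net outflow $\mu-\nu$ and usage at most $F$. This is a system of linear constraints.

In a rooted tree $T$ with leaf set $V$, let $T_u$ be the set of descendants of $u$, including $u$. Let $V_u=T_u\cap V$. For a non-root node $u$, let $u^*$ be its parent, except that $u^*=u$ when $u$ has depth 1.

**Definition 3** *A task tree for $G$ is a rooted tree $T$ whose leaves are the tasks, all at depth $D$, where $2\le D=O(L/\log L)$. Every non-root node $u$ has a weight $\omega(u)$ and a distribution $\pi_u$ on $V$, which is the point mass at $u$ when $u$ is a task. We require the following.*

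1. *The sets $V_u$ at depth 1 are the components of $G$. A node of depth 1 is strictly lighter than each of its proper descendants.*
2. *We have $1/(2n)\le\omega(u)\le S^{O(1)}$, and the edges of $G$ leaving $V_u$ weigh at most $2\omega(u)$.*
3. *The children of a non-root node $u$ have total weight at most $\mathrm{polylog}\cdot\omega(u)$.*
4. *The product demands $\omega(u)\,\pi_u\times\pi_{u^*}$, over all non-root $u$, can be routed simultaneously in $G$ with polylog congestion, using the weights $w$ as capacities.*

Section 5 constructs a task tree. We will use the following concentration bound twice. Its proof is a standard moment argument for rounding on trees; see, for example, [7].

**Lemma 1** *Let $M_0,\dots,M_D$ be a random process with $M_0$ constant. Suppose that, given the history up to step $j$, $M_{j+1}$ is a nonnegative constant plus a sum of independent variables in $[0,a]$, and has mean $M_j$. Then*

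$$\Pr[M_D>2M_0+2Da\lambda]\le e^{-\lambda}.$$

PROOF. Split the constant into pieces in $[0,a]$. For $t>0$, convexity bounds the conditional mean of $e^{tM_{j+1}/a}$ by $\exp((e^t-1)M_j/a)$. The numbers $t_j=1/(D+j)$ satisfy $e^{t_{j+1}}-1\le t_j$. Hence $\mathbb E\,e^{M_D/(2Da)}\le e^{M_0/(Da)}$, and Markov's inequality gives the claim. □

## 3. HUBS OF A MACHINE

Choose a site $a_r\in r$ for every channel, and call it the *port* of $r$. Put $J=\lceil\log_28k\rceil$ and $I=c_0L$, where $c_0$ is a sufficiently large integer constant. A *scale* is a power of two in $[2^{-I},2^I]$.

**Lemma 2** *Fix a scale $s$. In polynomial time we can compute vectors $x_0,\dots,x_I\in\mathbb R_{\ge0}^{\mathcal C}$, where $x_0$ is all ones and $\langle b,x_I\rangle\le2^{-I}(mW+1)$, such that the following holds for each $i<I$.*

*Let $\mathrm{dist}_{s,i}$ be the shortest-route distance when a hop through $r$ has length $\ell_r/s+x_{i+1}(r)$. Call $r$ live if $x_i(r)>0$. There are vectors $\Psi_r$, one for each live channel, with two properties.*

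1. *$\langle\ell,\Psi_r\rangle\le Js$ for each $r$, and $\sum_rb_rx_i(r)\Psi_r\le2Jb$.*
2. *Let $Z\subseteq U$ have $\mathrm{dist}_{s,i}$-diameter at most 1 and contain the port of a live channel. We can compute a distribution $\nu_Z$ such that $7\Psi_r$ connects $a_r$ and $\nu_Z$ for every live $r$ with $a_r\in Z$.*

PROOF. Given $x_i$, let $A_r$ be $b_rx_i(r)$ rounded up to a multiple of $2^{-I}/S$. The rounding keeps all bit lengths polynomial.

A *slot* is a pair $(a,j)$ with $a\in U$ and $0\le j\le J$. Each live channel $r$ chooses a distribution $\nu_r$ on slots with $\nu_r(a,j)\le2^j/(8k)$. It also chooses a vector $\Psi_r$ connecting $a_r$ to the site marginal of $\nu_r$. We solve the linear program

$$\min\ \sum_rA_r\Big(\sum_{a,j}j\,\nu_r(a,j)+\frac{\langle\ell,\Psi_r\rangle}{s}\Big)\qquad\text{subject to}\qquad\sum_rA_r\Psi_r\le2Jb .$$

It is feasible, since $r$ can put all its mass in the slot $(a_r,J)$ and take $\Psi_r=0$.

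Let $x_{i+1}$ be optimal dual multipliers of the displayed constraints. By duality, each pair $(\nu_r,\Psi_r)$ of an optimal solution minimizes

$$\sum_{a,j}j\,\nu_r(a,j)+\langle\ell/s+x_{i+1},\Psi_r\rangle .$$

The minimum $\mathrm{val}_r$ is at most $J$, by the choice just described. This gives item 1. The optimum of the program is nonnegative and equals $\sum_rA_r\mathrm{val}_r-2J\langle b,x_{i+1}\rangle$. Therefore

$$\langle b,x_{i+1}\rangle\le\tfrac12\sum_rA_r\le\tfrac12\big(\langle b,x_i\rangle+2^{-I}\big).$$

Since $\langle b,x_0\rangle\le mW$, the bound on $x_I$ follows.

For item 2, give the slot $(a,j)$ the value $j+\mathrm{dist}_{s,i}(a_r,a)$ for channel $r$. The distribution $\nu_r$ minimizes the average value. So if $\lambda_r$ is the largest value of a slot that it uses, every slot of smaller value is full.

Among the live channels with port in $Z$, let $r_0$ minimize $\lambda_{r_0}$. Let $\nu_Z$ be the site marginal of $\nu_{r_0}$ conditioned on $j\ge2$. This event has probability at least $5/8$, because the other slots have total capacity $3/8$.

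Suppose that $r$ is live, $a_r\in Z$, $j\ge2$ and $\nu_{r_0}(a,j)>0$. Then

$$j-2+\mathrm{dist}_{s,i}(a_r,a)\le j-1+\mathrm{dist}_{s,i}(a_{r_0},a)<\lambda_{r_0}\le\lambda_r .$$

Thus the slot $(a,j-2)$ is full for $r$, and $\nu_r(a,j-2)\ge\nu_{r_0}(a,j)/4$. It follows that $\nu_Z$ is pointwise at most $32/5<7$ times the site marginal of $\nu_r$. Reweighting the random route from $a_r$ according to its endpoint proves item 2. □

**Theorem 3 (Awerbuch and Peleg [2])** *Given a metric on $k$ points and a radius $\varrho$, one can compute in polynomial time a family of sets of diameter $O(\varrho\log 2k)$ such that every ball of radius $\varrho$ lies in one of the sets and every point lies in $O(\log 2k)$ of them.*

Zero and infinite distances are handled by merging points and treating components separately. Fix $\epsilon<1$ with $1/\epsilon=O(DL)$ such that radius $6D\epsilon$ gives sets of diameter at most 1. Compute such a cover for every $\mathrm{dist}_{s,i}$.

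**Definition 4** *A hub is a distribution on $U$ together with a zone. Each site $a$ gives a point hub, with distribution $a$ and zone $\{a\}$. For each $(s,i)$, each set $Z$ of the cover that contains the port of a live channel gives a hub with distribution $\nu_Z$ and zone $Z$.*

There are $O(L^2)$ pairs $(s,i)$, so every site lies in the zones of $O(L^3)$ hubs.

## 4. MAPPING ON TREES

In this section we prove the following.

**Theorem 4** *Given a task tree for $G$, there is an algorithm with the guarantees of Theorem 1.*

We first show that a feasible solution can be organized around hubs. We then relax this structure to a linear program and round it.

A *region* of a node $u$ is a connected set $K\subseteq T_u$ containing $u$. Its *boundary* $\partial K$ is the set of nodes outside $K$ whose parent is in $K$.

**Lemma 3** *Suppose that a 1-feasible solution with placement $p$ exists. Then every non-root node $u$ has a region $K_u$ and a distribution $\nu_u$ on $U$ with the following properties.*

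1. *$\omega(\partial K_u\cap T_c)\le\omega(c)$ for every $c\in T_u$.*
2. *If $K_u$ contains a task, then $\nu_u$ is the distribution of a hub $H_u$ whose zone contains $p(v)$ for every task $v\in K_u$. If $u$ is a task, then $H_u$ is the point hub at $p(u)$.*
3. *There are vectors $F_u$ connecting $\nu_u$ and $\nu_{u^*}$ such that $\sum_u\omega(u)F_u$ is polylog-affordable.*

PROOF. Let $\mu_u$ be the image of $\pi_u$ under $p$. Compose the routing in item 4 of Definition 3 with the routes of the solution. For every non-root node $c$, this gives a random route $R_c$ whose endpoints are *independent*, with laws $\mu_c$ and $\mu_{c^*}$. Write $\bar R_c$ for its expected usage. The vector $M=\sum_c\omega(c)\bar R_c$ is $\alpha$-affordable for some polylog $\alpha$.

We will find vectors $Y_u$ connecting $\mu_u$ and $\nu_u$ such that $\sum_u\omega(u)Y_u$ is polylog-affordable. Then $F_u=Y_u+\bar R_u+Y_{u^*}$ satisfies item 3, by item 3 of Definition 3. For a task $u$, take $K_u=\{u\}$ and $Y_u=0$.

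*Large routes.* Put $\theta=1/(4(I+1)^2)$ and $\gamma=(I+1)\theta$. Then $\gamma\le1/4$ and $\gamma^2=\theta/4$.

Fix a scale $s$, with its vectors $x_i$. A route with usage $R$ is *$i$-large* if $\langle\ell,R\rangle>\epsilon s$, or if $\langle x_{i'},R\rangle>\epsilon$ for some $i'\ge i$. Define

$$X_i^s=\big\{c:\ \Pr[R_c\text{ is }i'\text{-large}]>(I+1-i')\theta\ \text{ for some }i'\in\{i,\dots,I\}\big\}.$$

Each $\bar R_c$ is $2n\alpha$-affordable. For large $c_0$, Lemma 2 and Markov's inequality therefore give $\Pr[\langle x_I,R_c\rangle>\epsilon]\le\theta/2$. Consequently

$$c\in X_I^s\quad\Longrightarrow\quad\langle\ell,\bar R_c\rangle\ge\epsilon\theta s/2. \tag{1}$$

In particular, for large $c_0$, the set $X_I^s$ is empty at the largest scale.

*Choosing a scale.* Fix an internal non-root node $u$. For a set $X$ of nodes, let $\mathrm{cut}(X)$ be the minimum of $\omega(\partial K)$ over the regions $K$ of $u$ with $(K\setminus\{u\})\cap X=\emptyset$. By max-flow min-cut, this is the largest flow from $u$ to its proper descendants in $X$, when the edge above each node $c$ has capacity $\omega(c)$.

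Let $s=s(u)$ be the smallest scale with $\mathrm{cut}(X_I^s)\le\omega(u)/2$. If $s>2^{-I}$, then $\omega(X_I^{s/2}\cap T_u)>\omega(u)/2$, and (1) gives

$$\omega(u)s(u)\le\frac{8}{\epsilon\theta}\sum_{c\in T_u}\omega(c)\langle\ell,\bar R_c\rangle .$$

Each node lies in at most $D$ of the sets $T_u$. Also, $2^{-I}\sum_u\omega(u)\le1$ for large $c_0$. Hence

$$\sum_u\omega(u)s(u)\le1+8D\alpha/(\epsilon\theta). \tag{2}$$

We now drop the superscript $s$. In both cases below, $K_u$ attains a value $\mathrm{cut}(X)\le\omega(u)$. This gives item 1 for $c=u$. It also gives item 1 for every other $c$, since otherwise removing $T_c$ from $K_u$ would make the boundary lighter.

*Case 1: $\mathrm{cut}(X_0)\le\omega(u)$.* Let $K_u$ attain this cut. If $K_u=\{u\}$, take $\nu_u=\mu_u$ and $Y_u=0$.

Otherwise consider $c\in K_u\setminus\{u\}$. Every nonempty route is 0-large, so the endpoints of $R_c$ coincide with probability at least $3/4$. By independence, each of $\mu_c$ and $\mu_{c^*}$ has an atom of mass at least $3/4$, and the two atoms are the same site. As $K_u$ is connected, one site $a$ is this atom for all its nodes. In particular, all tasks of $K_u$ are placed at $a$.

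Let $H_u$ be the point hub at $a$. The route $R_u$ conditioned to start at $a$ connects $a$ and $\mu_{u^*}$, and has expected usage at most $\frac43\bar R_u$. So we can take $Y_u=3\bar R_u$. These nodes contribute at most $3M$ to $\sum_u\omega(u)Y_u$.

*Case 2: $\mathrm{cut}(X_0)>\omega(u)$.* Let $i$ be the largest index with

$$\mathrm{cut}(X_i)>\Big(1-\frac{i}{2I}\Big)\omega(u).$$

Then $i<I$. Let $K_u$ attain $\mathrm{cut}(X_{i+1})$, and put $X'=X_i\cap(K_u\setminus\{u\})$. Intersecting regions shows that $\math rm{cut}(X_i)\le\mathrm{cut}(X_{i+1})+\mathrm{cut}(X')$. Thus $\mathrm{cut}(X')\ge\omega(u)/(2I)$. Normalizing a maximum flow gives a distribution $\beta$ on $X'$ with

$$\omega(u)\,\beta(T_c)\le2I\,\omega(c)\qquad\text{for all }c\in T_u\setminus\{u\}. \tag{3}$$

We next choose the hub. Measure distances by $\mathrm{dist}_{s,i}$, and call a route *short* if it is not $(i+1)$-large. A short route has length at most $2\epsilon$.

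For $c\in K_u\setminus\{u\}$, the route $R_c$ is short with probability at least $1-\gamma$. Averaging over one endpoint shows that each of $\mu_c$ and $\mu_{c^*}$ gives mass at least $1-\gamma$ to some ball of radius $2\epsilon$. Fix such a ball $B_c$ for every $c\in K_u$. This includes $u$, because $X'\ne\emptyset$.

For $c\in K_u\setminus\{u\}$, with probability at least $1-3\gamma>0$ the route $R_c$ is short and joins $B_c$ to $B_{c^*}$. So the centers of these two balls are within $6\epsilon$. Every center is therefore within $6(D-1)\epsilon$ of the center of $B_u$. Choose a set $Z$ of the cover that contains the ball of radius $6D\epsilon$ about the center of $B_u$. Then $Z$ contains $p(v)$ for every task $v\in K_u$. It also contains the ports of all channels on any short route that has an endpoint in some $B_c$.

Let $c\in X'$. Since $c\in X_i\setminus X_{i+1}$, the route $R_c$ is both $i$-large and short with probability greater than $\theta$. Both its endpoints miss their balls with probability at most $\gamma^2$. Hence there is an event $E_c$, of probability at least $\theta/2$, on which $\langle x_i,R_c\rangle>\epsilon$ and all channels of $R_c$ have their ports in $Z$. In particular, $Z$ contains the port of a live channel. Let $H_u$ be the corresponding hub.

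To connect $\mu_u$ and $\nu_u=\nu_Z$, concatenate four steps.

1. Draw $c$ from $\beta$. Go from $\mu_u$ to $\mu_c$ by the connections $\bar R_{c'}$ along the tree path.
2. Draw $R'$ from the law of $R_c$ conditioned on $E_c$, and let $a'$ be its endpoint on the side of $c^*$. Go to $a'$ by a fresh copy of $R_c$ conditioned to end there. By independence, this copy starts with law $\mu_c$. The law of $a'$ is at most $(2/\theta)\mu_{c^*}$, so the expected usage is at most $(2/\theta)\bar R_c$.
3. Choose a hop of $R'$ with probability proportional to $x_i(r)$, where $r$ is its channel. Follow $R'$ from $a'$ to this hop, and redirect the hop to $a_r$. The expected usage is again at most $(2/\theta)\bar R_c$. Given $c$, channel $r$ is chosen with probability at most $2x_i(r)\bar R_c(r)/(\epsilon\theta)$.
4. Go from $a_r$ to $\nu_Z$ by $7\Psi_r$.

By (3), the first three steps contribute at most $2I(1+4/\theta)\sum_{c\in T_u}\omega(c)\bar R_c$ to $\omega(u)Y_u$. Over all $u$, this is at most $2ID(1+4/\theta)M$.

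Let $P_u(r)$ be the probability that channel $r$ is chosen. Summing over the nodes $u$ with a given pair $(s,i)$, inequality (3) gives

$$\sum_u\omega(u)P_u(r)\le\frac{4ID}{\epsilon\theta}\,x_i(r)M(r)\le\frac{4ID\alpha}{\epsilon\theta}\,b_rx_i(r).$$

By item 1 of Lemma 2, the fourth steps of these nodes contribute at most $\mathrm{polylog}\cdot b$. There are $O(L^2)$ pairs $(s,i)$, so the same holds for all nodes together. The price of all fourth steps is at most $7J\sum_u\omega(u)s(u)$, which is polylog by (2). □

We now specify which hubs a node remembers. For a node $u$ of depth 1, put $\mathrm{stack}(u)=(u)$. For a deeper node $c$, take the longest prefix of $\mathrm{stack}(c^*)$ all of whose entries $u$ satisfy $c\in K_u$, and append $c$.

If $u$ has depth 1, then $\partial K_u$ is empty, by item 1 of Lemma 3 and item 1 of Definition 3. So the first entry of a stack is never removed. For $c$ of depth at least 2, let $c^-$ be the entry before $c$ in its stack.

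**Lemma 4** *Let $c$ be a proper descendant of a non-root node $u$. The nodes $c'\in T_c$ with $c'^-=u$ have total weight at most $D\omega(c)$.*

PROOF. Call these nodes *openers*. Let $c'\ne c$ be an opener, and let $u'$ be the entry after $u$ in the stack of the parent of $c'$. Then $u'^-=u$ and $c'\in\partial K_{u'}$. If $u'\in T_c$, it is itself an opener, and we say that it *generates* $c'$. Otherwise $u'$ is the entry after $u$ in $\mathrm{stack}(c)$, and $c$ is not an opener.

The openers that are not generated thus form either $\{c\}$ or a subset of $\partial K_{u'}\cap T_c$ for a single node $u'$. They weigh at most $\omega(c)$. The openers generated by an opener $u'$ weigh at most $\omega(\partial K_{u'})\le\omega(u')$. There are at most $D$ generations. □

**The linear program.** A *state* is a sequence $\sigma=((u_1,H_1),\dots,(u_j,H_j))$ of nodes and hubs, of length $|\sigma|=j\ge0$, such that:

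- $u_1$ has depth 1, and each later node is a proper descendant of the previous one;
- the zones of $H_1,\dots,H_j$ have a common site;
- if $u_j$ is a task, then $H_j$ is a point hub at a site $a$ with $d(u_j,a)<\infty$. Such a state is *terminal*.

Write $\mathrm{top}(\sigma)=u_j$, and let $\nu_\sigma$ be the distribution of $H_j$. The top of the empty state is the root of $T$. The states form a tree under the prefix order $\preceq$.

A nonempty state is determined by its top, a common site, and a choice of at most one hub for each non-root ancestor of the top. So there are at most $|T|\cdot k\cdot O(L^3)^D=S^{O(1)}$ states, and they can be listed in polynomial time.

For each state we have a nonnegative function $y_\sigma$ on $T$. It is zero outside $T_{\mathrm{top}(\sigma)}$ and nonincreasing down that subtree. Put $z_\sigma=y_\sigma(\mathrm{top}(\sigma))$. We require $y_\emptyset\equiv1$ and

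$$\sum_{\tau\text{ child of }\sigma}y_\tau(c)\le y_\sigma(c),\quad\text{with equality if }c\text{ is a task and }\sigma\text{ is not terminal.} \tag{4}$$

For $|\sigma|\ge2$, we also have a flow from $z_\sigma\nu_\sigma$ to $z_\sigma\nu_{\sigma'}$, where $\sigma'$ is the parent state. Let $\Phi_\sigma$ be its usage.

Next we define *resources* $q$ and the amounts $\mathrm{use}_q(\sigma)$ that states consume. Unlisted amounts are zero, and $\Lambda$ is a polylog parameter.

- For a site $a$, a terminal state that puts $v$ at $a$ consumes $d(v,a)z_\sigma$.
- For a channel $r$, a state with $|\sigma|\ge2$ consumes $\omega(\mathrm{top}(\sigma))\Phi_\sigma(r)/(\Lambda b_r)$.
- For the budget, such a state consumes $\omega(\mathrm{top}(\sigma))\langle\ell,\Phi_\sigma\rangle/\Lambda$.
- For each nonempty $\sigma$ and each proper descendant $c$ of its top, there is a resource $(\sigma,c)$. A child $\tau$ of $\sigma$ consumes $\mathrm{Var}_c(y_\tau)/(4D\omega(c))$, where
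$$\mathrm{Var}_c(y)=\sum_{c'\in T_c}\omega(c')\,|y(c')-y(c'^*)| .$$

The last expression is linear in $y_\tau$, because the signs of the differences are known. Finally, as in [5], we impose each resource bound conditioned on each state:

$$\sum_{\kappa\succeq\sigma}\mathrm{use}_q(\kappa)\le z_\sigma\qquad\text{for all }q\text{ and }\sigma. \tag{5}$$

**Lemma 5** *For a suitable polylog $\Lambda$, the program is feasible whenever a 1-feasible solution exists.*

PROOF. Suppose that $u$ occurs in the stack of a task $v$. Every entry $u'$ of that stack has $v\in K_{u'}$, so $H_{u'}$ exists and its zone contains $p(v)$. Thus $\mathrm{stack}(u)$, with these hubs, is a state $\sigma$. Call it *active*, and let $y_\sigma(c)$ indicate that $u\in\mathrm{stack}(c)$. The empty state is also active. All variables of the other states are zero. Then (4) holds.

For the flow of this state, concatenate the connections $F_c$ along the tree path from $u$ to $u^-$. For each proper ancestor of $c$, Lemma 4 bounds by $D\omega(c)$ the weight of the paths that use $F_c$ and end at that ancestor. Therefore

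$$\sum_\sigma\omega(\mathrm{top}(\sigma))\Phi_\sigma\le D^2\sum_c\omega(c)F_c .$$

By Lemma 3, this vector is $\Lambda$-affordable for a polylog $\Lambda$.

Consider a resource $(\sigma,c)$, where $\sigma$ is active and has top $u$. For $c'\in T_c$, the sum of $|y_\tau(c')-y_\tau(c'^*)|$ over the children $\tau$ is at most 2. It is nonzero only if $c'^-=u$ or if $u$ is removed from the stack at $c'$. Nodes of the first kind weigh at most $D\omega(c)$, by Lemma 4. Nodes of the second kind lie in $\partial K_{u'}$ for some $u'\in\mathrm{stack}(u)$, so they too weigh at most $D\omega(c)$.

Every resource thus has total consumption at most 1. This gives (5) for active states. An inactive state has no active descendants, so (5) holds there as well. □

**Rounding.** Take a solution of the program, and discard the states with $z_\sigma=0$. By (4), a child $\tau$ of $\sigma$ has $z_\tau\le z_\sigma$. Put $\eta=1/(2(D+1)^2)$.

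The *breaks* of a nonempty state $\sigma$ are its top, and those proper descendants $c$ of its top with

$$y_\sigma(c^*)-y_\sigma(c)\ge\eta z_\sigma/(2D).$$

A node $c$ *separates* two tasks if exactly one of them lies in $V_c$. The next lemma sets aside the reserve of probability.

**Lemma 6** *We can compute functions $f_\sigma:V\to[0,1]$, with $f_\emptyset\equiv1/2$ and with $f_\sigma$ zero outside $V_{\mathrm{top}(\sigma)}$, such that:*

1. *Two tasks have the same value of $f_\sigma$ unless a break of $\sigma$ separates them.*
2. *If $\sigma$ is not terminal and $f_\sigma(v)>0$, then*
$$f_\sigma(v)+\frac\eta2\ \le\sum_{\tau\text{ child of }\sigma}\frac{z_\tau}{z_\sigma}f_\tau(v)\ \le\ D .$$

PROOF. Let $c^{(t)}$ be the ancestor of $c$ at depth $t$, or $c$ itself if $t$ exceeds its depth. Define

$$\bar y_\sigma(c)=\sum_{t=0}^Dy_\sigma(c^{(t)}),\qquad g_\sigma=\frac{y_\sigma-\eta(D+1-|\sigma|)\,\bar y_\sigma}{z_\sigma}.$$

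Then $g_\emptyset\equiv1/2$ and $g_\sigma\le1$, and $g_\sigma$ vanishes outside $T_{\mathrm{top}(\sigma)}$. Along an edge of that subtree whose lower end has depth $t$, the drop in $\bar y_\sigma$ is $D+1-t$ times the drop in $y_\sigma$. So $g_\sigma$ is nonincreasing down the subtree, and its drops are at most those of $y_\sigma/z_\sigma$.

For nonempty $\sigma$ and $v\in V_{\mathrm{top}(\sigma)}$, let $c$ be the lowest break with $v\in V_c$, and put $f_\sigma(v)=\max\{0,g_\sigma(c)\}$. Item 1 follows. We always have $f_\sigma(v)\ge g_\sigma(v)$. If $f_\sigma(v)>0$, then also $f_\sigma(v)\le g_\sigma(v)+\eta/2$.

By (4), $\sum_\tau y_\tau(v)=y_\sigma(v)$ and $\sum_\tau\bar y_\tau(v)\le\bar y_\sigma(v)$. Moreover $\bar y_\sigma(v)\ge z_\sigma$ for $v\in V_{\mathrm{top}(\sigma)}$. Hence

$$\sum_\tau\frac{z_\tau}{z_\sigma}g_\tau(v)\ge g_\sigma(v)+\eta\,\frac{\bar y_\sigma(v)}{z_\sigma}\ge g_\sigma(v)+\eta .$$

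This proves the lower bound. For the upper bound, (4) shows that the children with a given top have total $z_\tau$ at most $z_\sigma$, and at most $D$ tops are ancestors of $v$. □

Let $\lambda$ be a sufficiently large constant times $L$. Put $N=\lceil32D\lambda/\eta^2\rceil$ and $B=2+2D\lambda$. For every nonempty state $\tau$, with parent $\sigma$, independently draw

$$t_\tau=\tfrac1N\,\mathrm{Binomial}(N,z_\tau/z_\sigma).$$

Call $\tau$ *sampled* if $t_\tau>0$, in which case $t_\tau\ge1/N$. For $\sigma\preceq\kappa$, put $t(\sigma,\kappa)=\prod_{\sigma\prec\tau\preceq\kappa}t_\tau$. Define

$$Z_\sigma(v)=\sum_{\tau\text{ child of }\sigma}t_\tau f_\tau(v),\qquad \Omega_q(\sigma)=\sum_{\kappa\succeq\sigma}t(\sigma,\kappa)\,\frac{\mathrm{use}_q(\kappa)}{z_\kappa}.$$

**Lemma 7** *With probability at least $3/4$, both of the following hold.*

1. *$Z_\sigma(v)\ge f_\sigma(v)+\eta/4$ whenever $\sigma$ is not terminal and $f_\sigma(v)>0$.*
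2. *$\Omega_q(\sigma)\le B$ for all $q$ and $\sigma$.*

PROOF. The variable $Z_\sigma(v)$ is a sum of independent terms in $[0,1/N]$, and its mean is the sum in item 2 of Lemma 6. By the Chernoff bound, it falls $\eta/4$ below its mean with probability at most $\exp(-N\eta^2/(32D))\le e^{-\lambda}$.

For item 2, reveal the variables $t_\tau$ below $\sigma$ one generation at a time. Let $M_j$ be the conditional mean of $\Omega_q(\sigma)$ after $j$ generations. By (5), $M_0\le1$. A state $\tau$ of generation $j+1$, together with its descendants, contributes

$$t(\sigma,\tau)\sum_{\kappa\succeq\tau}\mathrm{use}_q(\kappa)/z_\tau$$

to $M_{j+1}$. These terms are conditionally independent, and they lie in $[0,1]$ by (5). Lemma 1 bounds the failure probability by $e^{-\lambda}$. A union bound over $S^{O(1)}$ events completes the proof. □

Fix a sample satisfying Lemma 7; if the sample does not, the algorithm fails. Each task now walks down the tree of states, starting at the empty state. From a nonterminal state $\sigma$, task $v$ moves to the child $\tau$ with probability

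$$t_\tau f_\tau(v)/Z_\sigma(v).$$

All tasks at $\sigma$ use the same uniform number $\xi_\sigma\in[0,1]$, listing their probabilities in the same order of children. The numbers $\xi_\sigma$ are independent. Two tasks therefore move together if they have equal values of $f_\tau$ for every sampled child $\tau$.

The walk of $v$ keeps $f_\sigma(v)>0$, so it ends at a terminal state with top $v$. We place $v$ at the site of that state. Since $Z_\sigma(v)\ge f_\sigma(v)+\eta/4$, multiplying the transition probabilities gives

$$\Pr[v\text{ visits }\kappa\mid v\text{ is at }\sigma]\le\frac4\eta\,t(\sigma,\kappa). \tag{6}$$

Tasks of one component of $G$ take the same first step. Indeed, let $u$ be the node of that component and let $v\in V_u$. Summing over the states $\tau$ with top $u$, constraint (4) gives $1=\sum_\tau y_\tau(v)\le\sum_\tau z_\tau\le1$. So each such $y_\tau$ is constant on $T_u$, and its only break is $u$.

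We route an edge $vv'$ from the terminal state of $v$ up to the last state common to both walks, and then down to the terminal state of $v'$. Between a state $\kappa$ and its parent we use the connection $\Phi_\kappa/z_\kappa$. The last common state is nonempty, so all these connections exist. The connection of $\kappa$ carries exactly the edges with one endpoint visiting $\kappa$.

**Lemma 8** *There is a polylog $\Gamma\ge1$ with the following property. For each state $\kappa$ with $|\kappa|\ge2$, there are numbers $a_\kappa(v)\ge0$, fixed before the walks, such that $\sum_va_\kappa(v)\le\Gamma\omega(\mathrm{top}(\kappa))$ and the connection of $\kappa$ carries weight at most $\sum_{v\text{ visits }\kappa}a_\kappa(v)$.*

PROOF. Let $u=\mathrm{top}(\kappa)$, and let $\sigma$ be a nonempty proper prefix of $\kappa$. Lemma 7, applied to the resource $(\sigma,u)$, gives

$$\sum_{\tau\text{ sampled child of }\sigma}\mathrm{Var}_u(y_\tau)/z_\tau\le4DNB\,\omega(u).$$

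The breaks of $\tau$ in $T_u$ weigh at most $(2D/\eta)\mathrm{Var}_u(y_\tau)/z_\tau$. Let $\mathcal B$ consist of $u$ and all these breaks, over all such $\sigma$ and $\tau$. Then $\omega(\mathcal B)\le(1+8D^3NB/\eta)\,\omega(u)$.

For $v\in V_u$, let $a_\kappa(v)$ be the weight of the edges at $v$ whose endpoints are separated by a node of $\mathcal B$. Put $a_\kappa(v)=0$ for the other tasks. By item 2 of Definition 3, $\sum_va_\kappa(v)\le4\omega(\mathcal B)$.

Suppose that $v$ visits $\kappa$ and its neighbor $v'$ does not. If $v'\notin V_u$, then $u$ separates them. Otherwise, their walks part at a nonempty proper prefix of $\kappa$, so they differ on $f_\tau$ for one of its sampled children $\tau$. A break of $\tau$ separates them, and it lies in $T_u$ because both tasks do. In both cases $a_\kappa(v)$ counts the edge. □

PROOF OF THEOREM 4. Let $q$ be a site, a channel or the budget. Divide the final load of a channel $r$ by $\Lambda b_r$, and divide the final cost by $\Lambda$. By Lemma 8, the resulting load of $q$ is at most

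$$\sum_\kappa\ \sum_{v\text{ visits }\kappa}\chi_\kappa(v)$$

for fixed charges $\chi_\kappa(v)\ge0$ with $\sum_v\chi_\kappa(v)\le\Gamma\,\mathrm{use}_q(\kappa)/z_\kappa$. For a site $a$, the charge is simply $d(v,a)$ at each terminal state that puts $v$ at $a$.

Let $h_\sigma(v)$ be the expected charge of a walk of $v$ started at $\sigma$, including the charge at $\sigma$. Put $h_\sigma(v)=0$ if $f_\sigma(v)=0$. By (6),

$$\sum_vh_\sigma(v)\le(4\Gamma/\eta)\,\Omega_q(\sigma).$$

Reveal the numbers $\xi_\sigma$ in rounds, in order of $|\sigma|$. Let $M_j$ be the conditional mean of the total charge after $j$ rounds. Then $M_0\le4\Gamma B/\eta$. Apart from charges already incurred, $M_{j+1}$ has one term for each nonterminal state $\sigma$ of length $j$. This term is the sum of $h_\tau(v)$ over the tasks $v$ at $\sigma$, where $\tau$ is the child to which $v$ moves. Given the history, it depends only on $\xi_\sigma$, and it is at most

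$$\frac{4\Gamma}\eta\sum_{\tau\text{ sampled child of }\sigma}\Omega_q(\tau)\le\frac{4\Gamma}\eta\,N\,\Omega_q(\sigma)\le\frac{4\Gamma NB}\eta .$$

By Lemma 1, the total charge is polylog except with probability $e^{-\lambda}$. This holds for all $k+m+1$ resources with probability at least $3/4$. Together with Lemma 7, the solution is polylog-feasible with probability at least $1/2$. All steps take time polynomial in the input length and $W$. □

## 5. MAPPING AN ARBITRARY GRAPH G

We build the task tree from a decomposition tree of the *task graph*. This is an ordinary edge-weighted graph, so the following result applies.

**Theorem 5 (Harrelson, Hildrum and Rao [11], after Räcke [13])** *For a connected edge-weighted graph on $n$ vertices, one can compute in polynomial time a rooted tree $T_0$ of depth $O(\log n)$ whose leaves are the vertices, with the following property. Give the edge above a node $x$ the capacity $w_0(x)$, equal to the weight of the graph edges leaving the set of leaves below $x$. Every multicommodity demand between leaves that is routable in $T_0$ with congestion 1 is routable in the graph with congestion $(\log 2n)^{O(1)}$.*

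**Lemma 9** *A task tree for $G$ can be computed in polynomial time.*

PROOF. We treat each component separately and join the results under a new root. Take $T_0$ from Theorem 5, and let $D_0$ be its depth plus one. After suppressing nodes with one child, all capacities are at least 1. For an isolated task, $T_0$ is a single node.

Put $\phi_j=L^{j-1}/(2n)$, and let $D$ be the first index with $\phi_D\ge W$. Then $2\le D=O(L/\log L)$. Define $\psi_j(x)=\phi_j$ at the leaves of $T_0$, and

$$\psi_j(x)=\sum_{x'\text{ child of }x}\min\{\psi_j(x'),w_0(x')\}$$

elsewhere. By induction, $\psi_j\le\psi_{j+1}\le L\psi_j$.

The *level-$j$ pieces* are the components left after deleting the edge above each non-root $x$ with $\psi_j(x)\ge w_0(x)$. Each level refines the previous one. At level 1 nothing is deleted, since $\psi_1\le1/2$. At level $D$ each task is a piece by itself.

The depth-$j$ nodes of $T$ are the level-$j$ pieces that contain a task, with parents given by inclusion. For such a piece $u$, with highest node $x$, put $\omega(u)=\psi_j(x)$. To sample from $\pi_u$, descend from $x$ to a leaf of $T_0$, choosing each child $x'$ with probability proportional to $\min\{\psi_j(x'),w_0(x')\}$. By induction, sending $\omega(u)$ units along this descent has congestion at most 1. We now check the four items of Definition 3.

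*Items 1 and 2.* Unfolding the recursion shows that $\omega(u)$ is $\phi_j|V_u|$ plus the capacity of the deleted edges hanging from the piece. The edge above the piece, if there is one, has capacity at most $\omega(u)$. The $T_0$-path of every graph edge leaving $V_u$ uses one of these edges. Also $\phi_1\le\omega(u)\le n\phi_D$. This proves item 2.

A piece incident with a deleted edge has weight at least 1. Any other piece is all of $T_0$ and has weight $\phi_j|V_u|$. The level-1 piece has weight $\phi_1|V_u|\le1/2$, so item 1 follows.

*Item 3.* Let $x$ be a node of a level-$j$ piece. The descendants of $x$ that lie in this piece at any fixed depth have total $\psi_j$-value at most $\psi_j(x)$. So the child pieces whose highest nodes are descendants of $x$ have total weight at most

$$LD_0\,\psi_j(x). \tag{7}$$

Taking $x$ to be the highest node of the piece proves item 3.

*Item 4.* Route the demand of $u$ in three legs: from $\pi_u$ up to the highest node of $u$, from there up to the highest node of $u^*$, and from there down to $\pi_{u^*}$.

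Fix the level of $u$. An edge of $T_0$ lies below the highest nodes of at most $D_0$ pieces of any one level. So the first legs have congestion at most $D_0$, and by (7) the last legs have congestion at most $LD_0^2$. The middle legs use only edges inside parent pieces. If the parent level is $j$, the edge above such a node $x$ has $\psi_j(x)<w_0(x)$, so (7) bounds their congestion by $LD_0$. Summing over the $D$ levels and applying Theorem 5 proves item 4. □

Lemma 9 and Theorem 4 together prove Theorem 1.

## 6. SINGLE ROUTES

PROOF OF THEOREM 2(a). We use randomized rounding [15]. Take an $\alpha$-feasible solution, and shorten its routes so that each uses a channel at most once. Choose one route for each edge independently. Each edge contributes at most $b_r$ to channel $r$. By the Chernoff bound, all channel loads are $O(\alpha+L)b_r$ with probability at least $3/4$. By Markov's inequality, the cost is at most $4\alpha C$ with probability at least $3/4$. Both conditions can be checked, and a constant number of repetitions restores success probability $1/2$. □

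PROOF OF THEOREM 2(b). We reduce from 3-coloring. Orient the $s$ edges of the given graph arbitrarily, and assume that it has no isolated vertices. Put

$$K=8s^3+1,\qquad P=2sK,\qquad Q=2s^3+4s+1 .$$

*The machine.* For each ordered pair $(i,j)$ of distinct colors, create a site $A_{ij}$ of color $i$ and a site $B_{ij}$ of color $j$. Join them by a *thick* link of bandwidth $2s^2$. Join every two of the four sites of each color by $P$ parallel *thin* links of bandwidth 1. Attach to each $B_{ij}$ another $sQ$ pendant sites of color $j$, by links of bandwidth $P$. The sites $A_{ij}$ have speed $2s^2$, and all others have speed 1.

*The tasks.* Each vertex $x$ gives a task $t_x$ of size 0. Each edge $e=(x,y)$ gives a task $a_e$ of size $2s$ and a task $b_e$ of size 0, joined by an edge of weight $2s$. Attach $Q$ pendant tasks of size 1 to $b_e$, by edges of weight $P$. Join $t_x$ to $a_e$, and $t_y$ to $b_e$, by *bundles*. A bundle consists of $K$ two-edge paths of weight 1, whose middle tasks have size 0. The instance has $S=O(s^8)$.

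Suppose that the graph has a proper coloring. If $e=(x,y)$ has colors $(i,j)$, put $a_e$ at $A_{ij}$ and $b_e$ at $B_{ij}$, and route their edge over the thick link. Give each pendant task of $b_e$ its own pendant site at $B_{ij}$. Put $t_x$ and the middle tasks of its bundles at one non-pendant site of the color of $x$. There are only $P$ bundle paths, so each can have its own thin link. This single-route solution is 1-feasible.

Conversely, consider an $s$-feasible single-route solution. Each $a_e$ is at an $A$-site, since its size exceeds $s$.

Each $b_e$ is at a $B$-site. Indeed, any other site holds at most $2s^3$ pendant tasks. Its incident links have total bandwidth at most $3P+2s^2\le4P$, so at most $4s$ pendant edges can leave it. This accounts for fewer than $Q$ pendant tasks.

The edge $a_eb_e$ has weight $2s$, so its route uses no thin link. Hence $a_e$ and $b_e$ are at $A_{ij}$ and $B_{ij}$ for the same pair $(i,j)$, and their colors differ.

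Finally, only four thick links leave the sites of one color, and they carry at most $8s^3<K$ units. So the two ends of every bundle are at sites of the same color. The colors of the sites of the tasks $t_x$ therefore form a proper coloring. Since $s=\Omega(S^{1/8})$, the theorem follows. □
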